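# Sample Size and Weight Size for Polynomial Surfaces on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function of $n$ variables has threshold order at most $m$ if some polynomial surface of degree at most $m$ separates its positive examples from its negative examples. These functions form a class of Vapnik-Chervonenkis dimension $d+1$, where $d=\sum_{i=1}^m\binom ni$. Anthony deduced that every consistent algorithm learns them, to accuracy $\epsilon$ and with confidence $1-\delta$, from $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ examples. We determine how far this can be improved when $n\to\infty$, $m=n^{o(1)}$, $\epsilon\to0$ and $\delta\le1/2$. The least sample size which suffices for every consistent algorithm and every distribution is then asymptotic to

$$\frac1\epsilon\left(\frac d2\,\ln\min\left\{\frac1\epsilon,\ d\ln\frac1\epsilon,\ dn\right\}+\ln\frac1\delta\right).$$

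The lower bound comes from a construction in which Boolean inputs imitate vectors of large integers. The same construction shows that, for $m=n^{o(1)}$, the integer weights needed in the worst case have size $d^{(1/2+o(1))d}$, matching Hadamard's bound in the exponent. Further, we show that for $m=\lfloor n/2\rfloor$ and large $n$, total weight $2^{2^n/n^3}$ can be necessary. The previous lower bound for unrestricted degree was $2^{\Omega(2^{2n/5})}$.

## 1 Introduction

A Boolean function $f$ of $n$ variables has *threshold order at most $m$* if there is a real polynomial $p$, of degree at most $m$, which is positive at exactly those $x\in\{0,1\}^n$ with $f(x)=1$. We write $T(n,m)$ for the set of these functions, and $P(n,m)$ for the corresponding set of functions on $\mathbf R^n$. Anthony [3] bounded the size of $T(n,m)$, found the Vapnik-Chervonenkis (VC) dimensions of both classes, and estimated the sample size needed to learn them. His counting bounds have since been shown to be close to the truth; see [6, 4, 5]. Our subject is the last part of his paper.

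Let the VC dimension be $d+1$. Theorem 10 of [3] and its Boolean analogue, which rest on [7, 12], say that $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ examples suffice for any algorithm whose hypothesis agrees with the sample. The accompanying lower bound lacks the factor $\ln(1/\epsilon)$. Certain algorithms, such as maximum-margin separation, avoid this factor [8]. The attraction of the theorem, however, is that it applies to whichever separating surface a linear programming routine happens to return. For guarantees of that kind the factor is needed for half-spaces with real inputs; see [25, 18].

The usual examples for real inputs use points on a moment curve, and these are not available in the cube. For Boolean inputs, counting the hypotheses allows $\ln(1/\epsilon)$ to be replaced by $n$, and the refined bounds of Hanneke [15] give the same order. The best lower bound we know of, also from [15], adds a logarithm to $d$ rather than multiplying $d$ by one.

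Anthony also remarks that the perceptron algorithm is an inefficient way of finding a separating surface. One cause is the size of the integer weights that may be needed. Hadamard's inequality bounds these by $d^{(1/2+o(1))d}$ (see [20]). For $m=1$, Håstad [16] and Alon and Vu [2] showed that this is attained. For fixed $m\ge2$, Podolskii [22] obtained the lower bound $n^{\Omega(n^m)}$, which is correct up to a factor in the exponent depending on $m$. With no restriction on the degree, he obtained $2^{\Omega(2^{2n/5})}$ [23], against an upper bound of $2^{O(n2^n)}$.

In this paper we find the sample size, and the logarithm of the weight size, to within a factor $1+o(1)$ for all degrees $m=n^{o(1)}$. For the sample size we assume also that $\epsilon\to0$, at any rate, and that $\delta\le1/2$. The main work is in the lower bounds. When $m\ge2$, the vectors of monomials are a minute proportion of all $\{0,1\}$-vectors of their length, and we must show that they still behave, in almost all of their $d$ dimensions, like vectors of integers of size about $\sqrt d$. We also raise Podolskii's bound for unrestricted degree to $2^{2^n/n^3}$, for large $n$.

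## 2 Definitions and Notation

We write $[n]=\{1,\ldots,n\}$. For a set $S$ of variables, $x_S$ is their product, and $1_S$ is the point of the cube at which just these variables equal $1$. Polynomials on the cube are taken to be multilinear. Throughout, $d$ is the number of non-constant monomials of degree at most $m$. Thus

$$d=\sum_{i=1}^m\binom ni\ \text{ for }T(n,m),\qquad d=\binom{n+m}m-1\ \text{ for }P(n,m).$$

In the Boolean case $n\le d\le n^m$. The vector of these $d$ monomials at $x$ is denoted by $\psi(x)$, and $(1,\psi(x))$ is the *extended vector* of $x$.

Let $H$ be one of the two classes, let $t\in H$ be a target, and let $P$ be a probability measure on the inputs. The *error* of $h\in H$ is $P(h(x)\ne t(x))$. A sample is *bad* if some $h\in H$ of error at least $\epsilon$ agrees with $t$ on it. We define $s(H,\epsilon,\delta)$ to be the least $s$ such that, for all $t$ and $P$, a sample of $s$ independent points is bad with probability at most $\delta$. Since a consistent algorithm is free to return the offending hypothesis on a bad sample, this is the least sample size which serves all consistent algorithms.

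The *total weight* of a polynomial is the sum of the absolute values of its coefficients. We define $W(n,m)$ to be the least $W$ such that every member of $T(n,m)$ is represented by an integer polynomial of degree at most $m$ and total weight at most $W$.

Finally, as in [13], a random set $F$ is *$\kappa$-spread* if $\mathrm{Prob}(A\subseteq F)\le\kappa^{-|A|}$ for every set $A$.

## 3 Sufficient Sample Size

In this section we count the classifications which make few mistakes on a sample. We use the following theorem of Carl and Pajor [9] and Gluskin [14]. There is an absolute constant $C_0$ such that the convex hull of $N\ge d$ points in the unit ball of $\mathbf R^d$ has volume at most $\big(C_0\sqrt{\ln(1+N/d)}/d\big)^d$.

Let $a_i(w)=\langle w,v_i\rangle+\theta_i$, for $1\le i\le M$, be affine functions on $\mathbf R^d$. Call $I\subseteq[M]$ a *negative set* if, for some $w$, we have $a_i(w)<0$ for $i\in I$ and $a_i(w)>0$ for $i\notin I$. The next lemma combines the sampling method of Clarkson and Shor [11] with Seidel's argument for the upper bound theorem [24] and Bárány's volume argument for $0/1$-polytopes (see [26]).

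**Lemma 1** *The number of negative sets with at most $j$ elements is at most $\Phi\,(2e(2+j/d))^d$, where $\Phi=2\binom{M+d}{\lfloor d/2\rfloor}$. If the $v_i$ lie in $\{-1,0,1\}^d$ and at most $N$ of them are distinct, we may instead take*

$$\Phi=\big(C_0^2\,d\ln(3+N/d)\big)^{d/2}.$$

**Proof:** Choose a witness $w$ for each negative set. Append the $d$ coordinate functions to the list, and perturb all the constant terms slightly and generically. The witnesses remain witnesses, and no function vanishes at any of them. Moreover, functions with a common zero now have linearly independent gradients.

We first show that the polyhedron on which any chosen subfamily is non-negative has at most $\Phi$ vertices. Exactly $d$ functions vanish at a vertex, and $d$ edges leave it. With respect to a generic linear objective, some $\lceil d/2\rceil$ of these edges all rise or all fall. The vertex is therefore the lowest or the highest point of a face defined by $\lfloor d/2\rfloor$ equations. This gives the first value of $\Phi$.

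For the second, consider the cone generated by the gradients of the functions vanishing at a vertex. If $y$ is interior to this cone, that vertex is the unique minimiser of $\langle y,w\rangle$ on the polyhedron. Hence the cones have disjoint interiors, and so do the simplices formed by the origin and their generators. Each simplex has integer vertices and so has volume at least $1/d!$. All lie in the convex hull of $N+d+1$ points of norm at most $\sqrt d$, and the volume theorem gives the second value.

Now, distinct negative sets have witnesses in distinct cells of the whole arrangement. Every cell has a vertex, because the gradients span $\mathbf R^d$, and every vertex belongs to at most $2^d$ cells. If the negative set has at most $j$ elements, then at most $j+d$ functions are negative at such a vertex. Retain each function independently with probability $\rho=d/(j+2d)$. The vertex is a vertex of the resulting polyhedron with probability at least $\rho^d(1-\rho)^{j+d}\ge(\rho/e)^d$. There are therefore at most $\Phi(e/\rho)^d$ such vertices. $\square$

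We apply this using a second sample much longer than the first, as in [17].

**Theorem 2** *Suppose that $d\ge2$, $0<\epsilon\le1/3$ and $0<\delta<1$. Let*

$$\Lambda=\frac d2\ln\min\left\{\frac1\epsilon,\ d\ln\frac1\epsilon,\ dn\right\}\ \text{ if }H=T(n,m),\qquad \Lambda=\left\lfloor\frac d2\right\rfloor\ln\frac1\epsilon\ \text{ if }H=P(n,m),$$

*and let $B=\Lambda+\ln(1/\delta)$. Then, for an absolute constant $C$,*

$$s(H,\epsilon,\delta)\le\frac1\epsilon\big(B+Cd\ln(2+B/d)\big).$$

**Proof:** Let $C_1$ be a large constant, and put

$$R=\lceil2+B/d\rceil,\qquad A=B+C_1d\ln R,\qquad s=\lceil A/\epsilon\rceil,\qquad M=(R+1)s.$$

Draw $x_0,x_1,\ldots,x_M$ independently. Suppose that $x_0,\ldots,x_s$ is bad, and choose an offending hypothesis $h$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with conditional probability at least $1/2$, $h$ errs at $j_0=\lfloor RA\rfloor$ or more of the other $Rs$ positions.

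Let $t_i$ be $1$ or $-1$ according as $t(x_i)$ is $1$ or $0$. By lowering the constant term slightly and rescaling, we may represent $h$ on the points drawn by a polynomial

$$p(x)=t_0+\langle w,\psi(x)-\psi(x_0)\rangle$$

which vanishes at none of them. The positions at which $h$ errs then form a negative set for the functions $a_i(w)=t_ip(x_i)$, $1\le i\le M$. In the Boolean case the gradients lie in $\{-1,0,1\}^d$, and at most $\min\{M,2^n\}$ of them are distinct. Since $M/d\le8C_1R^2/\epsilon$, Lemma 1 applies with

$$\ln\Phi\le\Lambda+O(d\ln(C_1R)).$$

Permuting $x_1,\ldots,x_M$ at random does not change their distribution. A given set of $j$ positions is sent outside $[s]$ with probability at most $(R/(R+1))^j\le e^{-j/(R+1)}$. Also

$$(2+j/d)^d\le(2R^2)^de^{j/(2R^2)},\qquad \frac1{R+1}-\frac1{2R^2}\ge\frac1{R+3}.$$

The probability of a bad sample is therefore at most

$$2\Phi\,(4eR^2)^d\sum_{j\ge j_0}e^{-j/(R+3)}\le2\Phi\,(4eR^2)^d(R+4)\,e^{-j_0/(R+3)}.$$

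Here $j_0/(R+3)\ge B-3d-1+\frac25C_1d\ln R$. The logarithm of the probability is thus at most $\ln\delta-\frac25C_1d\ln R+O(d\ln(C_1R))$, which is at most $\ln\delta$ when $C_1$ is large enough. So $s+1$ examples suffice. $\square$

## 4 Integer Vectors in the Boolean Cube

We now give the construction behind the sharp lower bounds. Fix an even integer $c\ge20$; the relative losses will be $O(1/c)$, with absolute implied constants. In this section, and wherever its construction is used, we assume that

$$n\ge1/\gamma,\qquad 1\le m\le n^\gamma,$$

where $\gamma>0$ is sufficiently small in terms of $c$.

The first step removes unwanted products of variables while keeping almost all monomials. It adapts to $m$-element sets an idea used by Alon, Moitra and Sudakov [1] to decompose nearly complete graphs into induced matchings.

**Lemma 3** *There are an integer $k$ with $2^k\ge n^{1-1/c}$, a collection of disjoint 'groups' of $2^k$ variables each, and a family $\mathcal E$ of $m$-element sets of groups, called 'edges', with the following properties.*

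*(i) $|\mathcal E|\,2^{km}\ge(1-3/c)d$.*

*(ii) $\mathcal E$ is partitioned into 'matchings', each consisting of $c+1$ disjoint edges whose union contains no other edge.*

*(iii) At least $2^k$ variables belong to no group.*

**Proof:** Let $r=\lceil(c+1)\ln(cm)\rceil$ and $g=(c+1)^{2r}$. Take $k$ as large as possible subject to $(2cm^2+1)g2^k\le n$. For fixed $c$, the number $g$ is bounded by a polynomial in $m$, so $2^k\ge n^{1-1/c}$. Let $p=\lfloor n/(g2^k)\rfloor-1\ge2cm^2$. Form $pg$ groups, labelled by the triples $(\pi,\alpha,\beta)$ with $\pi\in[p]$ and $\alpha,\beta\in\mathbf Z_{c+1}^r$. Then (iii) holds.

The edges are the sets $\{(\pi_i,\alpha_i,\beta_i):i\in[m]\}$ such that $\pi_1<\cdots<\pi_m$ and, for each $i<m$, the strings $\beta_i$ and $\alpha_{i+1}$ agree in some position. Two random strings agree nowhere with probability at most $1/(cm)$. Hence

$$|\mathcal E|2^{km}\ge\left(1-\frac1c\right)\binom pm\left(\frac n{p+2}\right)^m\ge\left(1-\frac1c\right)^2\frac{n^m}{m!}.$$

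Since $d\le(n^m/m!)/(1-m/n)$, we obtain (i).

If $m=1$, any partition into sets of $c+1$ edges gives (ii). If $m\ge2$, let $j\in\mathbf Z_{c+1}$ act on an edge as follows: for each $i<m$, add $j$ to both $\beta_i$ and $\alpha_{i+1}$ in every position where they agree. The positions of agreement are unchanged, so this is a group action. A non-zero $j$ changes all $m$ labels, so an orbit consists of $c+1$ disjoint edges.

An edge contained in the union of an orbit takes its $i$th group from some translate, say the $j_i$th. If $j_i\ne j_{i+1}$, the two relevant strings agree nowhere. So all the $j_i$ are equal, and the orbits may be taken as the matchings. $\square$

For an edge $E$, let $\mathcal V_E$ be the space spanned by the monomials which take one variable from each group of $E$. A point is *supported in $E$* if all variables outside those groups are $0$. By (ii), if $x$ is a sum of points supported in different edges of one matching, then every member of $\mathcal V_E$ vanishes at $x$ unless $E$ belongs to that matching.

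Next, fix a power of two $b\le n^{1-2/c}$. Put $k_1=k-\log_2b$ and $k_2=\cdots=k_m=k$, so that every $k_i$ is at least $(\log_2n)/c$. An *index* is a sequence $\mathbf S=(S_1,\ldots,S_m)$ with $S_i\subseteq[k_i]$. Its *size* is $\sum|S_i|$, and inclusion of indices is taken componentwise. An index is *large* if $|S_i|\ge(1/2-1/c)k_i+1$ for every $i$. Let

$$L=\lfloor2^{(1/2-1/c)k}\rfloor,\qquad L_1=\lfloor2^{(1/2-1/c)k_1}\rfloor.$$

Then

$$6\le L_1\le L\le\sqrt n,\qquad L\ge n^{1/2-2/c},\qquad L_1\ge n^{-2/c}\sqrt{n/b}.\tag{1}$$

A *multiplier* is a product of $m-1$ members of $[L]$; in particular, $1$ is a multiplier. A vector is *available* if it has the form $uz$, where $u$ is a multiplier and $z\in\{0,\ldots,L_1\}^b$. The triangular structure in the next lemma is, for a single group, that underlying the constructions of Lindström [19] and Håstad [16].

**Lemma 4** *At least $(1-1/c)2^{km}/b$ indices are large. Each $\mathcal V_E$ has a basis of polynomials $q_{E,\mathbf S,l}$, one for each index $\mathbf S$ and each $l\in[b]$, bounded in absolute value by $n^m$ on the cube, with the following property. For every large $\mathbf S$ and every available $v$, there is a point $x(E,\mathbf S,v)$, supported in $E$, at which, for all $l$,*

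$$q_{E,\mathbf S,l}=v_l,\qquad q_{E,\mathbf T,l}=0\ \text{ unless }\mathbf T\subseteq\mathbf S.$$

*When $b=1$ and $v=1$, such a point exists for every index $\mathbf S$.*

**Proof:** By Hoeffding's inequality, the proportion of subsets of $[k_i]$ which are too small is at most $\exp(-k_i/(2c^2))\le n^{-1/(2c^3)}\le1/(cm)$. This proves the first assertion.

Given variables $\xi_y$, for $y\in\{0,1\}^j$, the forms

$$\lambda_S(\xi)=2^{|S|-j}\sum_y(-1)^{\sum_{i\in S}y_i}\,\xi_y\qquad(S\subseteq[j])$$

are a basis for the linear forms, and are bounded by $2^j$ on Boolean inputs. Let $z$ be an integer with $0\le z\le\lceil2^{|S|-1}\rceil$. Choose $z$ patterns of even parity on $S$, and set $\xi_y=1$ just when $y$ restricts to one of them. Then $\lambda_S(\xi)=z$. Also $\lambda_T(\xi)=0$ for $T\not\subseteq S$, since $\xi_y$ does not depend on the coordinates outside $S$.

Divide the first group of $E$ into $b$ sets $\xi^{1,1},\ldots,\xi^{1,b}$ of $2^{k_1}$ variables, and call the other groups $\xi^2,\ldots,\xi^m$. The products

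$$q_{E,\mathbf S,l}=\lambda_{S_1}(\xi^{1,l})\,\lambda_{S_2}(\xi^2)\cdots\lambda_{S_m}(\xi^m)$$

are a basis of $\mathcal V_E$. To obtain $v=uz$, assign the variables as above so that $\lambda_{S_1}(\xi^{1,l})=z_l$ and the other $m-1$ forms equal the factors of $u$. The last assertion follows by giving every form the value $1$. $\square$

A *configuration* is a set $\Omega$ of non-zero vectors $v=(v^1,\ldots,v^c)\in\mathbf Z^{bc}$, with each $v^a$ available, together with a *height* $\omega:\Omega\to[n^{10m}]$. A subset $F$ of $\Omega$ is *cut off* if there is a linear functional $w$ with $w>\omega$ on $F$ and $w<\omega$ on $\Omega\setminus F$. The empty set is cut off by $w=0$.

**Proposition 5** *Suppose that $b\ge n^{1/c}/2$, and let $\Omega$ be a configuration. For some $J\ge(1-5/c)d/(bc)$ there are distinct non-zero points $x_j(v)\in\{0,1\}^n$, for $j\in[J]$ and $v\in\Omega$, with the following property. Whenever $F_1,\ldots,F_J$ are cut off, some $h\in T(n,m)$ satisfies $h(0)=0$ and*

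$$h(x_j(v))=1\iff v\in F_j.$$

**Proof:** List the pairs consisting of a matching and a large index, in non-decreasing order of the size of the index. By Lemmas 3 and 4, their number $J$ is as claimed. Let the $j$th pair consist of $\{E_0,\ldots,E_c\}$ and $\mathbf S$. Since $2^b>n^{10m}$, the binary digits of $\omega(v)$ form an available vector $v^0\in\{0,1\}^b$. Define

$$x_j(v)=\sum_{a=0}^cx(E_a,\mathbf S,v^a).$$

At this point the polynomials $q_{E_a,\mathbf S,l}$ of the $j$th pair take the values $v^a_l$, and those of all later pairs vanish. As $v\ne0$, the point is non-zero and determines both $j$ and $v$.

If $w$ cuts off $F_j$, put

$$p_j=\sum_{a=1}^c\sum_{l=1}^bw_{a,l}\,q_{E_a,\mathbf S,l}-\sum_{l=1}^b2^{l-1}q_{E_0,\mathbf S,l}.$$

Then $p_j(x_j(v))=w(v)-\omega(v)\ne0$, while $p_i(x_j(v))=0$ for $i>j$. For sufficiently large $R$, the polynomial $\sum_jR^jp_j$ has the required signs, and it vanishes at $0$. $\square$

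## 5 Necessary Sample Size

We first show that many independent choices of a well-spread set make a bad sample likely.

**Lemma 6** *Let $X_1,\ldots,X_J$ be disjoint sets of $N$ inputs, and let $x_0$ be a further input. For each $j$, let $F_j$ be a $\kappa$-spread random $\ell$-element subset of $X_j$, where $\kappa\ge2c\ell$. Suppose that, whenever each $A_j$ is either empty or a possible value of $F_j$, some $h\in H$ has $\bigcup A_j$ as its set of positive examples in $\{x_0\}\cup\bigcup X_j$. If $\epsilon\le\min\{\ell/(2N),1/(2c)\}$ and $\delta\le1/2$, then*

$$s(H,\epsilon,\delta)\ge\frac{1-5/c}\epsilon\left(J\ell\ln\frac\kappa{2c\ell}+\ln\frac1\delta\right).$$

**Proof:** Let $s$ be less than the right-hand side. Take the zero function as target. Give each point of $\bigcup X_j$ a probability $\rho\le2\epsilon/(J\ell)$, to be chosen, and give the remaining probability to $x_0$. This is possible because $\epsilon\le\ell/(2N)$.

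Let $F$ be any $\kappa$-spread random $r$-element subset of $\bigcup X_j$, with $r\le J\ell$, so that $r\rho\le1/c$. Let $F'$ be an independent copy of $F$. Let $Z$ be the probability, given the sample, that $F$ contains no sample point, and put $\theta=\exp(s\rho/(1-1/c)^2)$. Then $\mathbf EZ=(1-r\rho)^s$, and

$$\mathbf EZ^2=\mathbf E\big(1-2r\rho+|F\cap F'|\rho\big)^s\le(\mathbf EZ)^2\,\mathbf E\,\theta^{|F\cap F'|}\le(\mathbf EZ)^2(1+\theta/\kappa)^r.$$

The last step follows on summing $\theta^{|A|}\,\mathrm{Prob}(A\subseteq F')$ over $A\subseteq F$. By the Cauchy-Schwarz inequality, the sample misses some possible value of $F$ with probability at least $(1+\theta/\kappa)^{-r}$.

Suppose first that $\ln(1/\delta)\le J\ell\ln2$. Choose $\rho=\epsilon/((1-3/c)J\ell)$. Since $(1-3/c)(1-1/c)^2\ge1-5/c$, we have $\theta\le\kappa/(c\ell)$. For each $j$, the sample therefore misses a possible value of $F_j$ with probability at least $1-1/c$. By Markov's inequality, with probability at least $2/3>\delta$ this happens for at least $(1-3/c)J$ values of $j$. Take the missed sets for these $j$, and empty sets for the others. The resulting hypothesis is consistent and has error at least $\epsilon$.

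Otherwise, take $r=J\ell$ and $\rho=\epsilon/r$, and let $F$ be the union of independent copies of the $F_j$. This is $\kappa$-spread. Now $\theta/\kappa\le\delta^{-1/r}/2$ and $1<\delta^{-1/r}/2$. So the sample is bad with probability greater than $\delta$. $\square$

We need two configurations. The first is for moderate values of $\epsilon$.

**Lemma 7** *Let $b$ be the largest power of two not exceeding $n^{1/c}$, and let $N\le d^{1-6/c}$ be a positive integer. There is a configuration, made up of $bc/2$ disjoint sets of $N$ vectors, in which every subset having at most one vector from each set is cut off.*

**Proof:** Divide the primes up to $L_1$ into two nearly equal sets. Let $y$ range over the products of $m$ distinct primes from the first set, and $y'$ over those from the second. By (1) and Chebyshev's estimate for the number of primes, each has at least $n^{m(1/2-3/c)}$ values. We may therefore choose $N$ pairs $(y,y')$. Their ratios are distinct, and so differ by at least $Y^{-2}$, where $Y=L_1^m$.

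For each $a\in[c/2]$ and $l\in[b]$, take the $N$ vectors with $v^{2a-1}_l=y$, $v^{2a}_l=y'$ and all other entries zero. Give them the heights $\omega=\lceil3Y^4y^2/y'\rceil\le3n^{3m}$.

The $bc/2$ sets use disjoint coordinates, so we may treat each separately, taking $w=0$ on those from which no vector is wanted. To cut off the vector with ratio $\rho$, use $w=3Y^4(2\rho y-\rho^2y')+2y'$. Then $\omega-w$ exceeds

$$3Y^4y'(y/y'-\rho)^2-2y'$$

by an amount in $[0,1)$. It is thus negative at the chosen vector and positive at the others. $\square$

The second configuration is for very small $\epsilon$. Its use of permutations, with the height recorded in a few extra coordinates, was prompted by the $0/1$-polytopes of Castillo and Ferroni [10], which have almost $n!$ facets. Here the choice of permutations must be combined with an independent choice of multipliers.

**Lemma 8** *Let $b$ be a power of two with $n^{1/c}/2\le b\le n^{1-2/c}$. There is a configuration $\Omega$, with $|\Omega|\le n^{bc}$, which has a $\kappa$-spread random $(b-2)$-element subset all of whose possible values are cut off, where*

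$$\kappa=(n^mb)^{c/2}\,n^{-4m}.$$

**Proof:** Put $G=\lfloor L_1/2\rfloor$. A *state* is a vector $z=(1,y)$ with $y\in\{0,\ldots,2G-1\}^{b-1}$. Its *colour* is the number of odd entries of $y$. A *chain* is obtained by starting at a state of colour $0$ and adding $1$ to the entries of $y$, one at a time, in some order. A chain has one state of each colour, and its states form a basis of $\mathbf R^b$.

Let $U$ be the set of multipliers. Products of distinct primes show that $|U|\ge n^{(m-1)(1/2-3/c)}$. Let $\Omega$ consist of the vectors

$$v=(u_1z^1,\ldots,u_cz^c),$$

where $u\in\{1\}\times U^{c-1}$ and $z^1,\ldots,z^c$ are states of a common colour in $[b-2]$. The vector $v$ determines $u$ and the $z^a$. Since $m\le b$, we have $|\Omega|\le n^{bc}$.

Choose chains $\sigma_1,\ldots,\sigma_c$ and vectors $u^{(1)},\ldots,u^{(b-2)}\in\{1\}\times U^{c-1}$, uniformly and independently. Let $F$ contain, for each $i\in[b-2]$, the member of $\Omega$ formed from $u^{(i)}$ and the states of colour $i$ in the chains.

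We check first that $F$ is spread. A state determines the starting point of any chain through it. So a random chain contains $j\ge1$ given states, of distinct colours in $[b-2]$, with probability at most

$$G^{-(b-1)}\frac{(b-1-j)!}{(b-1)!}\le\left(\frac{G(b-1)}e\right)^{-j}.$$

Thus $F$ is spread with parameter $(G(b-1)/e)^c|U|^{c-1}$. By (1), $G(b-1)/e\ge n^{-3/c}\sqrt{nb}$, so this parameter is at least $\kappa$.

We now define the height. Put

$$Q(z)=\sum_ly_l^2+\sum_{l<l'}(y_l-y_{l'})^2,\qquad \omega(v)=n^{5m}\sum_{a=1}^cu_aQ(z^a)+\|u\|^2.$$

Since $Q\le n^3$ and $u_a\le n^{m/2}$, we have $1\le\omega\le n^{10m}$. For a chain $\sigma$ starting at $(1,y^0)$, write $\Delta=y-y^0$, and write $l\prec l'$ if entry $l$ is increased before entry $l'$. Let

$$g_\sigma(z)=\sum_l\Delta_l(\Delta_l-1)+\sum_{l\prec l'}(\Delta_l-\Delta_{l'})(\Delta_l-\Delta_{l'}-1).$$

On states this is a non-negative integer, and it vanishes exactly on $\sigma$. Moreover $Q-g_\sigma$ is affine in $y$, so it agrees on states with a linear functional $\phi_\sigma$ of $z$.

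Fix a possible value of $F$. For $a\in[c]$, let $\chi_a$ be the linear functional on $\mathbf R^b$ which vanishes at the two ends of $\sigma_a$, and whose value at the state of colour $i\in[b-2]$ in $\sigma_a$ is

$$\tfrac52-\|u^{(i)}\|^2\ \text{ if }a=1,\qquad 2u^{(i)}_a\ \text{ if }a\ge2.$$

These values are at most $cn^m$ in absolute value. The coefficient of each $y_l$ in $\chi_a$ is the difference of its values at two consecutive states of $\sigma_a$. Hence $|\chi_a|\le2cn^{m+2}$ on all states, and $\sum_au_a|\chi_a(z^a)|<n^{5m}$ throughout $\Omega$.

The linear functional $w(v)=\sum_a(n^{5m}\phi_{\sigma_a}+\chi_a)(v^a)$ satisfies

$$\omega(v)-w(v)=n^{5m}\sum_au_a\,g_{\sigma_a}(z^a)+\|u\|^2-\sum_au_a\chi_a(z^a).$$

If some $z^a$ is not in $\sigma_a$, this is positive. If every $z^a$ is in $\sigma_a$, and their colour is $i$, it equals $\|u-u^{(i)}\|^2-1/2$. So $w$ cuts off $F$. $\square$

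**Theorem 9** *For every $\eta>0$ there is $\gamma>0$ with the following property. If $n\ge1/\gamma$, $1\le m\le n^\gamma$, $0<\epsilon\le\gamma$ and $0<\delta\le1/2$, then the ratio of $s(T(n,m),\epsilon,\delta)$ to*

$$\frac1\epsilon\left(\frac d2\,\ln\min\left\{\frac1\epsilon,\ d\ln\frac1\epsilon,\ dn\right\}+\ln\frac1\delta\right)$$

*lies between $1-\eta$ and $1+\eta$.*

**Proof:** In Theorem 2 we have $B/d\ge\frac12\ln(1/\gamma)$, so the upper bound holds when $\gamma$ is small.

For the lower bound, put $\mu=\min\{\ln(1/\epsilon),n\}$, so that $\Lambda=\frac d2\ln\min\{1/\epsilon,d\mu\}$. It suffices to apply Lemma 6, with $x_0=0$, in such a way that

$$J\ell\ln\frac\kappa{2c\ell}\ge(1-O(1/c))\Lambda.\tag{2}$$

We then choose $c$ in terms of $\eta$, and $\gamma$ in terms of $c$.

Suppose that $\mu\le n^{3/c}$. Then $\Lambda\le(1+3/c)\frac d2\ln\min\{1/\epsilon,d\}$. Apply Proposition 5 to the configuration of Lemma 7, with $N=\lfloor\min\{1/(2\epsilon),d^{1-6/c}\}\rfloor$. This gives at least $(1-5/c)d/2$ disjoint sets of $N$ points, from each of which we may independently make one point, or none, positive. Lemma 6 applies to these sets with $\ell=1$ and $\kappa=N$, and (2) follows.

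Suppose instead that $\mu>n^{3/c}$. Let $b$ be the largest power of two not exceeding $\mu n^{-2/c}$, and apply Proposition 5 to the configuration of Lemma 8. Now $\ell=b-2$ and $J\ell\ge(1-6/c)d/c$. Also $\ln|\Omega|\le bc\ln n\le\ln(1/\epsilon)$, so that $\epsilon\le\ell/(2|\Omega|)$. Finally, $b\ge\mu n^{-4/c}$ and $2c\ell\le n$, whence

$$\frac\kappa{2c\ell}\ge(n^m\mu)^{c/2}n^{-7m}\ge(d\mu)^{c/2-7}.$$

Again (2) follows. $\square$

For fixed $m$ and $\delta$, and for all $\epsilon\le e^{-n}$, the sample size is therefore asymptotic, as $n\to\infty$, to

$$\frac{m+1}{2\,m!}\cdot\frac{n^m\ln n}\epsilon.$$

This is smaller, by a factor of order $n/\ln n$, than the bound obtained by counting $T(n,m)$.

For comparison we record the answer for real inputs. The lower bound is the familiar one from cyclic polytopes, as in [25].

**Proposition 10** *As $\epsilon\to0$, uniformly for $(n,m)\ne(1,1)$ and $0<\delta\le1/2$,*

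$$s(P(n,m),\epsilon,\delta)=\frac{1+o(1)}\epsilon\left(\left\lfloor\frac d2\right\rfloor\ln\frac1\epsilon+\ln\frac1\delta\right).$$

**Proof:** Theorem 2 gives the upper bound. On the curve $x_i=\tau^{(m+1)^{i-1}}$, the monomials become $d+1$ distinct powers of $\tau$. Given $j\le\lfloor d/2\rfloor$ positive integers, some non-trivial combination of $2j+1$ of these powers vanishes at the $2j$ numbers at distance $1/3$ from them. By Descartes' rule of signs, these roots are simple and there are no other positive roots. The combination, or its negative, is therefore positive at the given integers and negative at all other positive integers. Apply Lemma 6 with $J=\lfloor d/2\rfloor$, $\ell=1$, $\kappa=N=\lfloor1/(2\epsilon)\rfloor$ and $c$ arbitrarily large. $\square$

When $m=1$ the two classes have the same VC dimension, but their sample sizes can differ. Take $\epsilon=n^{-a}$, with $a>0$ and $\delta\le1/2$ fixed. As $n\to\infty$, the ratio of the real sample size to the Boolean sample size tends to $\max\{1,a\}$.

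## 6 The Size of the Weights

The next lemma is a form of the argument by which Alon and Vu [2] obtain large weights from ill-conditioned matrices. It holds for all $1\le m\le n$.

**Lemma 11** *Let $Z\subseteq\{0,1\}^n$, and suppose that the polynomials of degree at most $m$ vanishing on $Z$ are the scalar multiples of a single polynomial $q$. If $x,y\in\{0,1\}^n$ and $q(x)\ne0$, then $W(n,m)\ge|q(y)/q(x)|$.*

**Proof:** Write $\bar z$ for the extended vector of $z$, and let $\lambda=q(y)/q(x)$, which we may suppose non-zero. Choose $Z'\subseteq Z$ so that the vectors $\bar z$, for $z\in Z'$, form a basis for the span of the extended vectors of $Z$. The hypothesis implies that $\bar x$ is outside this span, and that

$$\bar y=\lambda\bar x+\sum_{z\in Z'}\lambda_z\bar z$$

for some numbers $\lambda_z$. By linear independence, there is $f\in T(n,m)$ with $f(x)=1$ and, for $z\in Z'$, with $f(z)=1$ exactly when $\lambda_z/\lambda>0$. If an integer polynomial $p$ of degree at most $m$ represents $f$, then $p(y)/\lambda\ge p(x)\ge1$. Its total weight is at least $|p(y)|\ge|\lambda|$. $\square$

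In applying this, we may begin with the span of any set $\mathcal M$ of monomials of degree exactly $m$. Indeed, that span consists of the polynomials of degree at most $m$ which vanish at $1_S$ whenever $|S|<m$, and whenever $|S|=m$ and $x_S\notin\mathcal M$. We include all these points in $Z$.

**Theorem 12** *For every $\eta>0$ there is $\gamma>0$ such that, if $n\ge1/\gamma$ and $1\le m\le n^\gamma$, then*

$$d^{(1/2-\eta)d}\le W(n,m)\le d^{(1/2+\eta)d}.$$

**Proof:** The upper bound is standard. For $f\in T(n,m)$, the conditions $p\ge1$ on positive examples and $p\le-1$ on negative examples define a polyhedron of coefficient vectors which has a vertex. Cramer's rule and Hadamard's inequality give an integer multiple of this vertex with integer entries of absolute value at most $(d+1)^{(d+1)/2}$.

For the lower bound, use Lemmas 3 and 4 with $b=1$, omitting the subscript $l$. Put $K=L^m$. Number the matchings, and associate with the $i$th an $m$-element set $T_i$ of variables belonging to no group. There are at most $n^{1/c}\le2^k$ groups, so $|\mathcal E|\le\binom{2^k}m$, and the $T_i$ may be taken distinct.

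Begin with the span of the monomials $x_{T_i}$ and the spaces $\mathcal V_E$. Impose vanishing at $x(E,\mathbf S,1)$ for every edge $E$ and every index $\mathbf S$ which is not large. An index contained in one which is not large is itself not large. By induction on size, these conditions therefore say precisely that the corresponding $q_{E,\mathbf S}$ have coefficient zero. Let $q$ be a polynomial satisfying the conditions so far.

Consider one matching $\{E_0,\ldots,E_c\}$. Take the large indices in non-decreasing order of size, and for each in turn list the pairs $(E_0,\mathbf S),\ldots,(E_c,\mathbf S)$. Let the list have length $r$. If its $j$th entry is $(E,\mathbf S)$, write $w_j$ for the coefficient of $q_{E,\mathbf S}$ in $q$, and $y_j(v)$ for $x(E,\mathbf S,v)$. Consecutive entries have disjoint edges, so we may impose

$$q\big(y_j(K)+y_{j+1}(1)\big)=0\qquad(1\le j<r).$$

Each edge recurs at intervals of $c+1$. By Lemma 4, this equation therefore reads

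$$w_{j+1}+Kw_j+\sum_{i\le j-c}a_{ji}w_i=0,\qquad\text{where }\sum_i|a_{ji}|\le2n^{2m}.$$

These equations have exactly one solution for each value of $w_1$. By (1), $(K/2)^c\ge2n^{2m}$. It follows inductively that the sum in the equation is at most $|w_j|$ in absolute value, and hence that $|w_{j+1}|\ge(K/2)|w_j|$.

Call $y_1(1)$ the *entrance* of the matching, and $y_r(K)$ its *exit*. The value of $q$ at the entrance is $w_1$. By the same estimate, its absolute value at the exit is at least $(K/2)^r|w_1|$.

Finally, if $y$ is the exit of the $i$th matching and $y'$ is the entrance of the next, impose

$$q(y+1_{T_i})=q(y'+1_{T_i})=0.$$

These equations determine the coefficient of $x_{T_i}$ and say that $q(y')=q(y)$. For the last matching, impose $q(1_{T_i})=0$.

There is now exactly one solution $q$ for each value at the first entrance. The lists have total length at least $(1-4/c)d$, so Lemma 11 gives

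$$\ln W(n,m)\ge(1-4/c)\,d\ln(K/2)\ge(1-O(1/c))\,\frac d2\ln d.$$

The result follows on taking $c$ large. $\square$

Lemma 11 also gives a short argument for large degrees, where the construction of Section 4 is not available.

**Theorem 13** *Let $r$ be the least positive integer with $\binom{2r}r\ge n$. If $1\le m-r-1\le n-4r-5$, then*

$$\log_2W(n,m)\ge\binom{n-4r-4}{m-r-1}.$$

*In particular, $W(n,\lfloor n/2\rfloor)\ge2^{2^n/n^3}$ for all sufficiently large $n$.*

**Proof:** Put $n'=n-4r-4$, $m'=m-r-1$ and $R=\binom{n'}{m'}$. Divide the variables into $[n']$, two sets $Y_0,Y_1$ of size $2r$, and four variables $z_1,\ldots,z_4$. List the $m'$-element subsets of $[n']$ as $S_1,\ldots,S_R$, in such a way that consecutive sets differ by one exchange. The 'revolving door' order [21] does this.

In each of $Y_0$ and $Y_1$, choose $n'$ distinct $r$-element subsets, labelled by the residues modulo $n'$. Let $A_i$ be the union of $S_i$ and the subset of $Y_{i\bmod2}$ whose label is the sum of the elements of $S_i$. Thus $|A_i|=m-1$.

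We claim that $A_i\cup A_{i+1}$ contains no other $A_j$. If it contains $A_j$, let $i'$ be the member of $\{i,i+1\}$ with the parity of $j$. Then $S_j$ and $S_{i'}$ have the same sum modulo $n'$. Each omits just one element of $S_i\cup S_{i+1}$, so they omit the same element, and $j=i'$.

Begin with the polynomials $q=\sum_{i,a}w_{i,a}\,x_{A_i}z_a$. At the point whose non-zero variables are those of $A_i$ and the $z_a$ with $a\in I$, the value of $q$ is $\sum_{a\in I}w_{i,a}$. For odd $i$, impose vanishing for $I=\{1,2\}$, $\{1,3\}$ and $\{2,3,4\}$. This gives

$$w_{i,2}=w_{i,3}=-w_{i,1},\qquad w_{i,4}=2w_{i,1}.$$

If $i<R$, impose vanishing also at the indicator of $A_i\cup A_{i+1}\cup\{z_4\}$. By the claim, this gives $w_{i+1,4}=-w_{i,4}$. For even $i$, do the same with $z_1$ and $z_4$ interchanged.

There is exactly one solution for each value of $w_{1,1}$, and one of its coefficients is $\pm2^Rw_{1,1}$. Every coefficient is a value of $q$ on the cube, so Lemma 11 gives $W(n,m)\ge2^R$.

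Finally, $16^r=O(n^2\ln n)$. When $m=\lfloor n/2\rfloor$ we have $m'=n'/2+O(\ln n)$, and hence $R=\Omega(2^n/(n^{5/2}\ln n))$. $\square$

The perceptron algorithm, started at zero and applied to the extended vectors, keeps integer weights and changes the total weight by at most $d+1$ at each update. So for some target in $T(n,m)$ it needs at least $W(n,m)/(d+1)$ updates to classify the whole cube correctly.

## 7 Conclusions and Further Work

For $n\to\infty$, $m=n^{o(1)}$, $\epsilon\to0$ and $\delta\le1/2$, we have found the asymptotically best form of Anthony's guarantee for consistent algorithms on Boolean inputs. Its logarithmic factor is necessary, with coefficient $1/2$, until $1/\epsilon$ reaches about $d$. Beyond that it grows only doubly logarithmically, and it stops growing when $\epsilon$ is exponentially small in $n$. For the same degrees, Hadamard's bound gives the correct leading term of $\ln W(n,m)$. At the middle degree, $\log_2\log_2W(n,\lfloor n/2\rfloor)=n+O(\log n)$.

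Some restriction on the degree is needed in Theorem 9. When $m=\lfloor n/2\rfloor$ we have $\ln|T(n,m)|=O(d)$, and the logarithmic factor disappears. We have not determined the sample size for degrees between a small power of $n$ and $n/2$, or the degree at which the formula first fails. It also remains to close the gap between $2^n/n^3$ and $O(n2^n)$ for $\log_2W(n,\lfloor n/2\rfloor)$.
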